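# On Undoing Mixup

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup trains a model on convex combinations of examples and of their labels, with a Beta$(\alpha,\alpha)$ mixing weight. Its optimal predictor is biased, and rescaling the model at test time has been proposed to compensate. We ask how much of the bias *any* correction can remove, when it may use the trained model and the distribution of the inputs but no label. Suppose that the model is within $\Delta$ of the optimal Mixup risk, and that the regression function is a two-layer ReLU network of bounded norm. We show that the excess risk on clean data after the best correction is, in the worst case, of order $\Delta^{1/2}$ if $\alpha<1$, of order $\Delta^{4/9}$ if $\alpha=1$, and of order $(\log 1/\Delta)^{-6}$ if $\alpha>1$. The upper and lower bounds match up to constants that depend only on $\alpha$, and the upper bounds hold for every input distribution on the unit ball, in every dimension. Mixup is therefore always reversible, but it is reversible at a uniform polynomial cost exactly when $\alpha\le1$.

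## 1 Introduction

Data augmentation changes the distribution on which a model is trained, and so it can change the function that the model tries to learn. Mixup (Zhang et al., 2018; Tokozume et al., 2018) is a prominent example. A mixed input may land where real inputs carry a different label (Guo et al., 2019; Liu et al., 2023), and the minimizer of the Mixup risk can then be a poor predictor on clean data (Chidambaram et al., 2022). This bias persists with infinitely many examples.

Carratino et al. (2022) proposed to act after training. They showed that Mixup shrinks inputs and outputs towards their means and then perturbs them. Reversing the shrinkage at test time improved accuracy and calibration in their experiments. They also proved that Mixup leaves linear least squares unchanged. Their rescaling does not reverse the perturbation, which raises the question studied here: *can Mixup be undone entirely after training, and how accurate must the trained model be for this to work?*

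The answer depends sharply on the mixing parameter $\alpha$ (Table 1). Our contributions are these:

- We show that the Mixup-optimal predictor and the input distribution determine the regression function for every $\alpha>0$, through an explicit formula.
- We determine the optimal conversion of excess Mixup risk into excess clean risk over two-layer ReLU networks, for every $\alpha$ and every dimension. Uniform mixing, $\alpha=1$, has an exponent of its own.
- For every $\alpha>1$, we construct nearly uniform input densities under which Mixup reduces a signal of polynomial size to one of exponentially small size.
- For $\alpha<1$, we give a correction that uses finitely many unlabeled inputs and does not require the regression function to be a network.

| Mixing | Clean excess risk after the best correction | $\Delta$ needed for clean excess risk $\varepsilon$ | A worst-case input distribution |
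|---|---|---|---|
| $\alpha<1$ | $\Theta(\Delta^{1/2})$ | $\Theta(\varepsilon^{2})$ | a rare cluster between two others |
| $\alpha=1$ | $\Theta(\Delta^{4/9})$ | $\Theta(\varepsilon^{9/4})$ | a rare and narrow cluster at their midpoint |
| $\alpha>1$ | $\Theta((\log 1/\Delta)^{-6})$ | $\exp(-\Theta(\varepsilon^{-1/6}))$ | a nearly uniform density |

*Table 1: Worst-case cost of undoing Mixup for a model with excess Mixup risk $\Delta$.*

Section 2 defines the problem. Section 3 rewrites Mixup as a multiplication of holomorphic functions, and Section 4 states the main theorem. Section 5 discusses earlier work, test-time rescaling and finite samples. All proofs are in the Appendix.

## 2 Notations and setting

**Notations.** We write $\mathbb B$ for the closed unit ball of $\mathbb R^d$, $\mathbb C_+=\{w:\operatorname{Re}w>0\}$, and $\|g\|_P$ for the norm of $L^2(P)$. The total variation norm of a signed measure is $\|\mu\|$, and a density is identified with its measure. Complex powers are principal. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change from line to line. Throughout, $a=\alpha+1$.

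**Learning problem.** Let $(X,Y)\in\mathbb B\times\mathbb R$ be random, with $\mathbb EY^2<\infty$. Let $P$ be the law of $X$ and $\eta(x)=\mathbb E[Y\mid X=x]$. The clean risk of a predictor $f$ is $\mathcal E(f)=\mathbb E(Y-f(X))^2$, which exceeds its minimum by $\|f-\eta\|_P^2$. Vector outputs can be treated one coordinate at a time.

Our class of targets $\mathcal F$ consists of the two-layer ReLU networks of any width and of norm at most one (Bach, 2017):
$$
g_\mu(x)=\int(\omega^\top x-b)_+\,\mu(d\omega,db),\qquad\|\mu\|\le1,
$$
where $\mu$ is a signed measure on $\{\|\omega\|=1\}\times[-1,1]$. This class is convex, symmetric and compact for the uniform norm on $\mathbb B$. It contains the constant $1$, and its elements satisfy $|g|\le2$. It also contains $x\mapsto g(x_1)$ whenever $g\in C_c^2(-1,1)$ and $\int|g''|\le1$.

**Mixup.** Let $(X',Y')$ be an independent copy of $(X,Y)$, and let $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$ be independent of both. Let $Q$ be the law of $Z=\lambda X+(1-\lambda)X'$. The Mixup risk is
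$$
\mathcal E^{\rm Mixup}(f)=\mathbb E\big(\lambda Y+(1-\lambda)Y'-f(Z)\big)^2 .
$$
Its minimizer is $f^\star=T\eta$, where
$$
Tg(z)=\mathbb E\big[\lambda g(X)+(1-\lambda)g(X')\mid Z=z\big].
$$
The excess Mixup risk of $f$ is $\|f-T\eta\|_Q^2$.

**Corrections.** A correction is any map $\Psi:L^2(Q)\to L^2(P)$. It may depend on $P$ and $\alpha$, but not on the labels. The best guarantee that corrections can offer is
$$
\mathcal R_{\alpha,d}(\Delta)=\sup_P\ \inf_\Psi\ \sup\Big\{\|\Psi(f)-\eta\|_P^2\ :\ \eta\in\mathcal F,\ \|f-T\eta\|_Q^2\le\Delta\Big\}. \tag{1}
$$
The model $f$ is arbitrary. For instance, it may be a deep network trained by any algorithm.

## 3 Mixup as a multiplication operator

Fix a unit vector $\omega$ and $b\in[-1,1]$. Put $V=\omega^\top X-b$ and $W=\omega^\top Z-b$, which lie in $[-2,2]$. With $k_s(t)=(1-it)^{-s}$, define
$$
U_g(w)=\mathbb E\big[g(X)\,k_{\alpha+1}(V/w)\big],\qquad
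D(w)=\mathbb E\,k_\alpha(V/w),\qquad
N_f(w)=\mathbb E\big[f(Z)\,k_{2\alpha+1}(W/w)\big].
$$
These functions are holomorphic on $\mathbb C_+\cup\{|w|>2\}$ and at infinity. For $h>0$, the value $U_g(h)$ is a weighted integral of $g$ over a slab of width about $h$ around the hyperplane $\omega^\top x=b$.

**Theorem 1.** *For every $\alpha>0$, every $P$ and every $g\in L^1(P)$,*
$$
N_{Tg}=D\,U_g. \tag{2}
$$
*Consequently, $T$ is injective.*

Identity (2) is a labeled form of a classical factorization for Beta-weighted averages (Van Assche, 1987; Hitczenko and Letac, 2012). The first two terms of its expansion at infinity give
$$
\mathbb Ef^\star(Z)=\mathbb EY,\qquad \operatorname{Cov}(f^\star(Z),Z)=\tfrac{\alpha+1}{2\alpha+1}\operatorname{Cov}(Y,X).
$$
Since $\operatorname{Cov}(Z)=\frac{\alpha+1}{2\alpha+1}\operatorname{Cov}(X)$, this is the invariance of linear least squares found by Carratino et al. (2022). The full identity recovers the correlation of $Y$ with every ReLU neuron, as we now explain.

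Fix $H=H(\alpha)\ge4$ so that $|k_s(t)-1|\le\frac12$ for all complex $|t|\le2/H$ and all $s\in\{\alpha,\alpha+1,2\alpha+1\}$. In particular, $|D|\ge\frac12$ on $|w|\ge H$. Let $\Phi$ be integrable on $(0,H)$ and holomorphic on $\{|w|\ge H\}\cup\{\infty\}$, with an expansion $\sum_{j\ge0}\phi_j(i/w)^j$ whose coefficients are real. Set
$$
\mathcal J(\Phi)=\frac{\phi_1}{2a}+\frac1{\pi a}\int_0^\infty\big(\phi_0-\operatorname{Re}\Phi(h)\big)\,dh .
$$

**Lemma 2.** *We have $\mathbb E[g(X)V_+]=\mathcal J(U_g)$ for $g\in L^1(P)$. For every $\Phi$ as above,*
$$
|\mathcal J(\Phi)|\le C\sup_{|w|\ge H}|\Phi(w)|+C\int_0^H|\Phi(h)|\,dh. \tag{3}
$$

Together, Theorem 1 and Lemma 2 give the exact formula
$$
\mathbb E\big[Y(\omega^\top X-b)_+\big]=\mathcal J\big(N_{f^\star}/D\big), \tag{4}
$$
whose right side involves no label. Undoing Mixup thus amounts to dividing by $D$. Its cost depends on how small $D$ can be in places where $P$ has mass.

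## 4 The cost of undoing Mixup

**Theorem 3.** *For every $\alpha>0$ there are $c,C>0$ such that, for all $d\ge1$ and $0<\Delta\le\frac12$,*
$$
c\,r_\alpha(\Delta)\le\mathcal R_{\alpha,d}(\Delta)\le C\,r_\alpha(\Delta),
\qquad
r_\alpha(\Delta)=\begin{cases}\Delta^{1/2},&\alpha<1,\\ \Delta^{4/9},&\alpha=1,\\ (\log 1/\Delta)^{-6},&\alpha>1.\end{cases}
$$
*The upper bound is attained, without knowledge of $\Delta$, by any*
$$
\Psi(f)\in\operatorname*{argmin}_{g\in\mathcal F}\|f-Tg\|_Q. \tag{5}
$$

The three regimes have a geometric origin. For $h>0$, the number $D(h)$ is an average of complex numbers in a sector of opening $\pi\alpha$. If $\alpha<1$, the sector is narrower than a half-plane and these numbers cannot cancel. If $\alpha=1$, their imaginary parts can cancel, but their real parts cannot.

If $\alpha>1$, they can cancel completely and no pointwise lower bound on $|D|$ is available. We use instead the following principle: when a product of bounded holomorphic functions is small, one factor can be large at one point only if the other is small at nearby points.

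**Lemma 4.** *Let $F,G$ be holomorphic near a closed disc, on which $|F|\le1$, $|G|\le1$ and $|FG|\le e^{-L}$ for some $L>0$. Let $z_1,z_2$ be interior points at hyperbolic distance at most $\log\rho$ (in curvature $-1$). If $A=-\log|F(z_1)|$ and $B=-\log|G(z_2)|$ are both at most $L/2$, then*
$$
AB\ge\frac{L^2}{4\rho}.
$$

We apply this with $L$ of order $\log(1/\Delta)$. It shows that a slab in which Mixup hides the signal must have both width and probability $O(L^{-2})$. The kink of a ReLU in such a slab contributes a squared error $O(L^{-6})$. The next result shows that this worst case occurs even when the input density has no valley.

**Proposition 5.** *Let $\alpha>1$ and $0<\tau\le\frac14$. There are $c,C>0$, depending on $\alpha$ and $\tau$, with the following property. For every integer $L\ge1$, there are a law $P$ on $[-1,1]$ with density $p$ and a function $g\in\mathcal F$ such that*
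$$
|p-\tfrac12|\le\tau,\qquad\|g\|_P^2\ge cL^{-6},\qquad\|Tg\|_Q^2\le Ce^{-cL}.
$$

The rates are unchanged for classifiers trained with cross-entropy.

**Corollary 6.** *Let $Y\in\{0,1\}$. In (1), restrict $\eta$ and $f$ to take values in $[0,1]$, and let $\Delta$ bound the excess Mixup cross-entropy of $f$. The conclusions of Theorem 3 remain true.*

## 5 Discussion

**Comparison with related work.** Carratino et al. (2022) and Zhang et al. (2021) describe the regularization induced by Mixup through Taylor expansions. Zhang et al. (2022) and Oh and Yun (2023) analyze linear classifiers on Gaussian classes. Pang et al. (2020) and Wang et al. (2023) mix inputs at inference time, with arguments that treat the model as linear along segments.

The closest results concern the Mixup-optimal predictor itself. Chidambaram et al. (2022) compute it, exhibit data on which it fails, and show that it fits the original labels under a non-collinearity assumption. They also recover a generic finite sample from its midpoints. Chidambaram and Ge (2024) bound by a constant the calibration error of a multi-point variant on certain overlapping distributions. To our knowledge, no earlier result converts excess Mixup risk into vanishing clean excess risk for nonlinear targets and arbitrary input distributions, and none gives a lower bound against all corrections. Theorem 3 does both. It plays the role that the bounds of Bartlett et al. (2006) play for surrogate losses.

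Several of our tools are classical. The factorization behind Theorem 1 is part of the theory of random weighted averages surveyed by Pitman (2018), and the case $\alpha<1$ follows from it quickly. The reduction of (1) to a modulus of continuity is standard in optimal recovery (Micchelli and Rivlin, 1977). Lemma 4 combines the two-constants method with the Schwarz–Pick lemma (Ahlfors, 1973). The main work lies in the matching bounds for $\alpha\ge1$.

**Rescaling at test time.** Let $\bar x=\mathbb EX$ and $\bar y=\mathbb EY$. The predictor of Carratino et al. (2022) is
$$
\operatorname{pred}^\theta_f(x)=\bar y+\theta^{-1}\big(f(\bar x+\theta(x-\bar x))-\bar y\big)
$$
with $\theta=\mathbb E\max(\lambda,1-\lambda)$, while $\theta=1$ gives the uncorrected model. Neither satisfies a bound that vanishes with $\Delta$.

**Proposition 7.** *For every $\alpha>0$ there are $P$ and $\eta\in\mathcal F$ such that $\|\operatorname{pred}^\theta_{f^\star}-\eta\|_P\ge\frac12\|\eta\|_P>0$ for all $\theta\in[\frac12,1]$.*

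**Correction from unlabeled data.** The correction (5) uses $P$ exactly. For $\alpha<1$, formula (4) can be applied to a sample instead. Draw inputs $X_1,\dots,X_{2n}$ and mixing weights $\lambda_1,\dots,\lambda_n$, independently of each other and of $f$. Put $Z_j=\lambda_jX_j+(1-\lambda_j)X_{n+j}$. Let $\widehat D$ and $\widehat N$ be the empirical versions of $D$ and $N_f$, computed from $X_1,\dots,X_n$ and $Z_1,\dots,Z_n$. Define $\hat\eta=g_{\hat\mu}$, where
$$
\hat\mu\in\operatorname*{argmin}_{\|\mu\|\le1}\ \frac1n\sum_{j=1}^ng_\mu(X_j)^2-2\int\mathcal J(\widehat N/\widehat D)\,\mu(d\omega,db). \tag{6}
$$

**Proposition 8.** *Let $\alpha<1$, $|Y|\le1$ and $|f|\le1$, and let $f$ have excess Mixup risk at most $\Delta$. Whether or not $\eta\in\mathcal F$,*
$$
\mathbb E\,\mathcal E(\hat\eta)\le\min_{g\in\mathcal F}\mathcal E(g)+C\big(\sqrt\Delta+\sqrt{d/n}\big).
$$

**Scope of the threshold.** The exponents in Theorem 3 are specific to $\mathcal F$, but no finite amount of smoothness restores a polynomial rate when $\alpha>1$. Indeed, by (14) below, multiplying the function of Proposition 5 by a small multiple of $L^{2-2k}$ puts it in the unit ball of $C^k$. This gives a lower bound of order $(\log1/\Delta)^{-4k-2}$ over that ball.

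The values used by Zhang et al. (2018) for image classification, $\alpha\in[0.1,0.4]$ on ImageNet and $\alpha=1$ on CIFAR, lie in the polynomial range. We do not claim that Theorem 3 explains these choices. It is a worst-case statement, and its hard distributions are supported on a segment and depend on $\Delta$. We also make no claim about the cost of computing (5) or (6), and we report no experiments.

## 6 Conclusions

The bias of Mixup can be removed after training, without labels, for every mixing parameter. Over two-layer ReLU networks, the accuracy that this demands of the trained model is polynomial for $\alpha\le1$ and stretched-exponential for $\alpha>1$, with exact exponents that do not depend on the dimension. Our proofs rely on the Beta law through identity (2). It would be interesting to know whether, for other mixing laws, the threshold is decided by the behavior of their density near $0$ and $1$.

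# Appendix

## A Proofs

### A.1 Proof of Theorem 1

For $s,s'>0$ and $\Lambda\sim\mathrm{Beta}(s,s')$,
$$
\mathbb E\big(\Lambda z+(1-\Lambda)z'\big)^{-s-s'}=z^{-s}(z')^{-s'},\qquad z,z'\in\mathbb C_+. \tag{7}
$$
For positive $z,z'$ this is a standard formula (Hitczenko and Letac, 2012, Theorem 2.1). It extends to $\mathbb C_+$ by analyticity.

For finite signed measures $\nu,\mu$, let $\nu\star\mu$ be the image of $\nu\otimes\mu\otimes\mathrm{Beta}(\alpha+1,\alpha)$ under $(x,x',t)\mapsto tx+(1-t)x'$. Note that $\|\nu\star\mu\|\le\|\nu\|\|\mu\|$. By symmetry, $\mathbb E[Tg(Z)\psi(Z)]=\mathbb E[2\lambda g(X)\psi(Z)]$ for bounded $\psi$. Multiplying the $\mathrm{Beta}(\alpha,\alpha)$ density by $2\lambda$ gives the $\mathrm{Beta}(\alpha+1,\alpha)$ density. Hence
$$
(Tg)\,Q=(gP)\star P. \tag{8}
$$
For a finite signed measure on $\mathbb R$ and $w\in\mathbb C_+$, put $S_s\nu(w)=\int(w-ix)^{-s}\nu(dx)$. By (7),
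$$
S_{2\alpha+1}(\nu\star\mu)=S_{\alpha+1}\nu\cdot S_\alpha\mu. \tag{9}
$$
Push (8) forward by $x\mapsto\omega^\top x-b$, which commutes with $\star$. Applying (9) and multiplying by $w^{2\alpha+1}$ gives (2) on $\mathbb C_+$. It extends to $|w|>2$ by continuation.

Suppose that $Tg=0$. Since $D(\infty)=1$, we get $U_g\equiv0$ for every $\omega$. The function $\Gamma(a)w^{-a}U_g(w)$ is the Laplace transform of $t\mapsto t^\alpha\,\mathbb E[g(X)e^{itV}]$. The Fourier transform of $gP$ therefore vanishes, so $g=0$ $P$-almost everywhere. ∎

### A.2 Proof of Lemma 2

The function $k_a$ is the characteristic function of a Gamma variable $\Gamma_a$ with shape and mean $a$. For real $v$,
$$
\int_0^\infty\big(1-\operatorname{Re}k_a(v/h)\big)dh=\mathbb E\int_0^\infty\big(1-\cos(\Gamma_av/h)\big)dh=\frac{\pi a}{2}|v|.
$$
The integrand is nonnegative, so Fubini's theorem applies. For $\Phi=U_g$ we have $\phi_0=\mathbb Eg(X)$ and $\phi_1=a\,\mathbb E[g(X)V]$. Thus $\mathcal J(U_g)=\frac12\mathbb E[g(X)(V+|V|)]$, as claimed.

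For (3), let $M=\sup_{|w|\ge H}|\Phi|$. Cauchy's estimates give $|\phi_j|\le MH^j$. The term $j=1$ is purely imaginary on the real axis, so $|\phi_0-\operatorname{Re}\Phi(h)|\le2M(H/h)^2$ for $h\ge2H$. On $(0,2H)$, bound the integrand by $M+|\Phi(h)|$. ∎

### A.3 Proof of Theorem 3

The quantity $\mathcal R_{\alpha,d}$ is nondecreasing and the error of (5) is at most $16$. It therefore suffices to treat $\Delta$ below a constant that depends on $\alpha$.

**Upper bounds: a common reduction.** A minimizer in (5) exists by compactness. Put $g=(\Psi(f)-\eta)/2\in\mathcal F$, $\epsilon=\sqrt\Delta$ and $\gamma=\|g\|_P\le2$. The triangle inequality gives $\|Tg\|_Q\le\epsilon$. We must show that $\gamma^2\le Cr_\alpha(\Delta)$.

Write $U=U_g$ and $N=N_{Tg}$. On $|w|\ge H$, identity (2) gives $|U|\le3\epsilon$. If $g=g_\mu$, then $\gamma^2=\int\mathbb E[g(X)V_+]\,d\mu$, so Lemma 2 yields
$$
\gamma^2\le C\epsilon+C\sup_{\omega,b}\int_0^H|U(h)|\,dh. \tag{10}
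$$
Fix $(\omega,b)$ and $0<h\le H$, and let
$$
m(h)=\mathbb E\,\frac{h^2}{h^2+V^2}=\operatorname{Re}\mathbb E\,k_1(V/h)\in[ch^2,1].
$$
For real $t$ we have $|k_s(t)|=(1+t^2)^{-s/2}$. The Cauchy–Schwarz inequality and $a\ge1$ give
$$
|U(h)|\le\mathbb E|g(X)k_a(V/h)|\le\gamma\,m(h)^{1/2}. \tag{11}
$$

**Upper bound for $\alpha<1$.** For real $t$ we have $|\arg k_\alpha(t)|\le\pi\alpha/2$. Therefore
$$
\operatorname{Re}D(h)\ge\cos(\pi\alpha/2)\,(1+4/h^2)^{-\alpha/2}\ge ch^\alpha. \tag{12}
$$
Since $|N(h)|\le\epsilon$, we get $|U(h)|\le C\epsilon h^{-\alpha}$. This is integrable at $0$, and (10) gives $\gamma^2\le C\epsilon$.

**Upper bound for $\alpha=1$.** Here $\operatorname{Re}D(h)=m(h)$. For real $v,v'$,
$$
\int_0^1\frac{dt}{1+(tv+(1-t)v')^2}\le\min\Big(1,\frac{2\pi}{|v|}\Big)\le\frac{C}{(1+v^2)^{1/2}}.
$$
Indeed, if $|v-v'|\ge|v|/2$, the integral is at most $\pi/|v-v'|$. Otherwise, the denominator is at least $1+v^2/4\ge|v|$.

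Apply this conditionally on $(X,X')$ and use Jensen's inequality. We obtain $\mathbb E(1+W^2/h^2)^{-1}\le Cm(h)^{1/2}$, so $|N(h)|\le C\epsilon\,m(h)^{1/4}$ by Cauchy–Schwarz. Hence
$$
|U(h)|\le C\epsilon\,m(h)^{-3/4}\le C\epsilon h^{-3/2}.
$$
Take the geometric mean of the first of these bounds and (11), with weights $2/5$ and $3/5$. The powers of $m(h)$ cancel, leaving $|U(h)|\le C\gamma^{3/5}\epsilon^{2/5}$. In (10), use this bound for $h\le\epsilon^{2/9}$ and the bound $C\epsilon h^{-3/2}$ for larger $h$:
$$
\gamma^2\le C\gamma^{3/5}\big(\epsilon^{4/9}\big)^{7/5}+C\epsilon^{8/9}.
$$
It follows that $\gamma\le C\epsilon^{4/9}$, that is, $\gamma^2\le C\Delta^{4/9}$.

**Upper bound for $\alpha>1$.** Let $L=\frac12\log(1/\epsilon)$, which we may assume large. We claim that
$$
|U(h)|\le C\gamma L^{-1}e^{-cL^2h}+Ce^{-L/2}. \tag{13}
$$
Given the claim, (10) yields $\gamma^2\le C\gamma L^{-3}+Ce^{-L/2}$. Thus $\gamma^2\le CL^{-6}$, as required.

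To prove (13), put $M=\gamma\,m(h)^{1/2}\le2$. By (11) we may assume $M>e^{-L}$, so that $\epsilon/M\le e^{-L}$. For $r\ge h$, let $\Omega$ be the closed disc with diameter $[h/2,2r]$. On $\Omega$ we have $\operatorname{Re}w\ge h/2$ and $|w|^2\le2r\operatorname{Re}w$. Define
$$
F(w)=\Big(\frac h{2w}\Big)^{2a}\frac{U(w)}M,\qquad G(w)=\Big(\frac w{2r}\Big)^\alpha D(w).
$$
We check the hypotheses of Lemma 4 on $\Omega$.

- For real $v$, we have $|w-h|\le|w|$ and $|w-iv|\ge h/2$. Hence $|h-iv|\le|w-iv|+|w|\le(4|w|/h)|w-iv|$. This gives $|k_a(v/w)|\le(2|w|/h)^{2a}|k_a(v/h)|$, so $|F|\le1$ by (11).
- We have $|D(w)|\le(|w|/\operatorname{Re}w)^\alpha\le(2r/|w|)^\alpha$, so $|G|\le1$.
- We have $|N(w)|\le\epsilon(2|w|/h)^{2\alpha+1}$. By (2), $|FG|\le\frac h{2|w|}\big(\frac{|w|}{2r}\big)^\alpha\frac\epsilon M\le e^{-L}$.
- The map $w\mapsto(w-h/2)/(2r-w)$ sends the interior of $\Omega$ onto $\mathbb C_+$. The images of $r$ and $h$ are positive, with ratio $(2r-h)^2/(rh)\in[1,4r/h]$. The hyperbolic distance between $h$ and $r$ is thus at most $\log(4r/h)$.

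Let $A=-\log|F(h)|$. Then $|U(h)|=4^aMe^{-A}$, so $A$ does not depend on $r$, and $A\ge1$ by (11). If $A>L/2$, then (13) holds. Otherwise, Lemma 4 with $z_1=h$ and $z_2=r$ shows that
$$
|D(r)|\le2^\alpha\max\Big\{e^{-L/2},\ \exp\Big(-\frac{L^2h}{16Ar}\Big)\Big\}\qquad\text{for every }r\ge h .
$$
We use this twice. First, $|D(H)|\ge\frac12$ and $L$ is large, so
$$
h\le CA/L^2 .
$$
Second, (7) with parameters $(1,\alpha-1)$ and $z'=1$ gives $k_1(v)=(\alpha-1)\int_0^1(1-t)^{\alpha-2}k_\alpha(tv)\,dt$. Therefore
$$
m(h)\le(\alpha-1)\int_0^1(1-t)^{\alpha-2}|D(h/t)|\,dt
\le Ce^{-L/2}+C\int_0^1(1-t)^{\alpha-2}e^{-tL^2/(16A)}dt\le\frac{CA}{L^2}.
$$
The last step splits the integral at $t=\frac12$ and uses $A\ge1$. Combining the two estimates,
$$
|U(h)|=4^a\gamma\,m(h)^{1/2}e^{-A}\le C\gamma L^{-1}A^{1/2}e^{-A}\le C\gamma L^{-1}e^{-A/2}\le C\gamma L^{-1}e^{-cL^2h}.
$$
This proves (13).

**Lower bounds: a common reduction.** Suppose that $g\in\mathcal F$ and $\|Tg\|_Q^2\le\Delta$. Then $f=0$ is admissible in (1) for both $\eta=g$ and $\eta=-g$, so $\mathcal R_{\alpha,d}(\Delta)\ge\|g\|_P^2$. It suffices to construct $(P,g)$ in dimension one and place $P$ on the first coordinate axis.

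For $\alpha>1$, apply Proposition 5 with $\tau=\frac14$ and $L=\lceil C\log(1/\Delta)\rceil$.

For the other cases, fix a nonzero even $\varphi\in C_c^2(-1,1)$ with $\int\varphi=0$ and $\int|\varphi''|\le1$. For $0<\beta,h\le\frac12$, let $P_h$ be uniform on $[-h,h]$ and put
$$
P_\pm=\tfrac12(\delta_{-1}+\delta_1),\qquad P=(1-\beta)P_\pm+\beta P_h,\qquad g(x)=h\varphi(x/h).
$$
Then $g\in\mathcal F$ and $\|g\|_P^2=c\beta h^2$. The measure $\nu=gP$ has density $\frac\beta2\varphi(x/h)$, and it annihilates affine functions.

If $\Lambda\sim\mathrm{Beta}(\alpha+1,\alpha)$, then $\mathbb E\Lambda^{-1}=2$. For every probability measure $\mu$, the measure $\nu\star\mu$ thus has a density bounded by $C\beta$. Let $q$ be the density of $\nu\star P$.

Pairs of opposite atoms show that $Q$ dominates $\frac18$ times the law of $2\lambda-1$. For $\alpha\le1$, this gives $Q\ge c\,dz$ on $[-1,1]$. By (8) and Cauchy–Schwarz, $\|Tg\|_Q^2=\int Tg\cdot q\,dz\le C\|Tg\|_Q\|q\|_{L^2(dz)}$. Hence $\|Tg\|_Q^2\le C\int q^2$.

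**Lower bound for $\alpha<1$.** Take $h=\frac12$. Then $\|Tg\|_Q^2\le C\beta^2$ and $\|g\|_P^2=c\beta$. Choose $\beta$ to be a small multiple of $\sqrt\Delta$.

**Lower bound for $\alpha=1$.** Take $\beta=h^2$, so that $\|\nu\|\le Ch^3$. The part $\beta\,\nu\star P_h$ of $q$ is supported in $[-h,h]$ and bounded by $C\beta^2=Ch^4$. For the other part, $\delta_x\star P_\pm$ has density
$$
\frac{1+z}{(1+x)^2}\ \text{ on }-1<z<x,\qquad\frac{1-z}{(1-x)^2}\ \text{ on }x<z<1 .
$$
For $|x|,|z|\le h$ this is $1+O(h)$. Since $\nu$ has total mass zero, $|q(z)|\le Ch^4$ for $|z|\le h$.

For $|z|>h$, the density has a bounded second derivative in $x\in[-h,h]$. Since $\nu$ annihilates affine functions, $|q(z)|\le Ch^5$ there.

Thus $\|Tg\|_Q^2\le Ch^9$, while $\|g\|_P^2=ch^4$. Choose $h$ to be a small multiple of $\Delta^{1/9}$. ∎

### A.4 Proof of Lemma 4

Let $u$ be the harmonic function with continuous boundary values $\min(1,-L^{-1}\log|F|)\in[0,1]$. On the boundary,
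$$
\log|F|\le-Lu,\qquad\log|G|\le-L(1-u).
$$
Both inequalities extend inside by subharmonicity. Hence $u(z_1)\le A/L\le\frac12$ and $1-u(z_2)\le B/L\le\frac12$. In particular, $u$ is neither identically $0$ nor identically $1$, so $0<u<1$ inside the disc.

The function $u$ is the real part of a holomorphic map into the strip $0<\operatorname{Re}z<1$, whose hyperbolic metric is $\pi|dz|/\sin(\pi\operatorname{Re}z)$. The Schwarz–Pick lemma gives
$$
\Big|\log\tan\frac{\pi u(z_2)}2-\log\tan\frac{\pi u(z_1)}2\Big|\le\log\rho .
$$
Since $\tan(\pi t/2)\le2t$ on $[0,\frac12]$, we conclude that
$$
\frac1\rho\le\tan\frac{\pi u(z_1)}2\,\tan\frac{\pi(1-u(z_2))}2\le\frac{4AB}{L^2}.\qquad∎
$$

### A.5 Proof of Proposition 5

We prescribe the two factors in (9) so that one is exponentially small near the origin and the other is exponentially small everywhere else. We then check that they come from a density and a network.

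**Step 0: recovering a density from its transform.** For $s>1$, put
$$
I_s\Phi(w)=(s-1)\int_0^\infty t^{s-2}\Phi(w+t)\,dt .
$$
The Beta integral gives $I_sS_s\nu=S_1\nu$. We need the following converse.

*Let $\Phi$ be holomorphic on $\mathbb C_+$ with $|\Phi(w)|=O((\operatorname{Re}w)^{-s})$. Suppose that $K=I_s\Phi$ is continuous on the closed half-plane and is $O((1+|w|)^{-1})$ there. If $q(x)=\pi^{-1}\operatorname{Re}K(ix)$ is integrable, then $\Phi=S_sq$.*

Indeed, Cauchy's formula gives $K(w)=\frac1{2\pi}\int\frac{K(ix)}{w-ix}dx$ and $\int\frac{\overline{K(ix)}}{w-ix}dx=0$. Hence $K=S_1q$, and $\Phi_0=\Phi-S_sq$ satisfies $I_s\Phi_0=0$. Cauchy's estimates give $\Phi_0^{(j)}(h)=O(h^{-s-j})$ for $h>0$. Take an integer $j>s-1$, differentiate $I_s\Phi_0(h)=0$ a total of $j$ times, and apply $I_{j-s+2}$. By Fubini's theorem, $\int_0^\infty t^{j-1}\Phi_0^{(j)}(h+t)\,dt=0$. Integration by parts then gives $\Phi_0=0$.

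In what follows, $0<\delta\le\frac18$ is a small constant chosen in Step 1, and
$$
\kappa=\delta/L,\qquad\ell=\delta/L^2 .
$$

**Step 1: the input density.** The transform $S_\alpha$ of the uniform law on $[-1,1]$ is
$$
D_0(w)=\frac{(w-i)^{1-\alpha}-(w+i)^{1-\alpha}}{2i(\alpha-1)} .
$$
The function $\sigma(w)=(1+w^{-2})^{1/2}$ is holomorphic off $i[-1,1]$ and has positive real part. Put
$$
\chi=(1+\kappa\sigma)^{-L},\qquad R=D_0\,(1-\chi),\qquad K=I_\alpha R .
$$
We have $|\chi|\le1$ and $|1-\chi|\le\min(2,\delta|\sigma|)$. In particular, $|R(w)|\le2(\operatorname{Re}w)^{-\alpha}$. Let $\rho(w)=\min(|w-i|,|w+i|)\ge\operatorname{Re}w$. On $\mathbb C_+$, with $C$ independent of $\delta$ and $L$,
$$
|R(w)|\le\begin{cases}C\min(1,\delta/|w|),&|w|\le\frac12,\\ C\delta\,\rho(w)^{3/2-\alpha},&\frac12\le|w|\le2,\\ C\delta|w|^{-\alpha},&|w|\ge2.\end{cases}
$$
By dominated convergence, $K$ is continuous on the closed half-plane. It is $O(1/|w|)$ at infinity, and
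$$
\sup|K|\le C\int_0^2t^{\alpha-2}\big(\min(1,\delta/t)+\delta+\delta t^{3/2-\alpha}\big)dt+C\delta\int_2^\infty t^{-2}dt .
$$
Because $\alpha>1$, the right side tends to zero with $\delta$, uniformly in $L$.

For $|w|>1$ and $\operatorname{Re}w\ge0$, we have $R(w)=w^{-\alpha}\sum_jr_j(i/w)^j$ with real coefficients $r_j$. Since $|w+t|\ge|w|$ for $t\ge0$, we may integrate term by term. With $\mathrm B$ the Beta function,
$$
K(w)=\frac{\alpha-1}{w}\sum_jr_j\,\mathrm B(\alpha-1,j+1)\,(i/w)^j .
$$
Thus $K(ix)$ is purely imaginary for $|x|>1$, and $q(x)=\pi^{-1}\operatorname{Re}K(ix)$ is supported in $[-1,1]$. By Step 0, $S_\alpha q=R$.

The function $\frac12-q$ on $[-1,1]$ therefore has transform $D_0\chi$. Its integral is $\chi(\infty)=(1+\kappa)^{-L}\in[e^{-\delta},1]$. Set $p=(\frac12-q)/\chi(\infty)$ on $[-1,1]$, and fix $\delta=\delta(\alpha,\tau)$ so small that $|p-\frac12|\le\tau$ for every $L$. Then $p$ is a probability density, and
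$$
S_\alpha P=D_0\chi/\chi(\infty).
$$
From now on, constants may depend on $\tau$.

We also need bounds on the derivatives of $p$. On $\mathbb C_+$ we have $\chi=(\zeta/(\zeta+\kappa))^L$, where $\zeta(w)=w(1+w^2)^{-1/2}$. In the strip $|\operatorname{Im}w|<\frac12$, the function $\zeta$ is holomorphic with $|\zeta'|\le2$, and $\operatorname{Re}\zeta\ge0$ when $\operatorname{Re}w\ge0$. Consider the half-strip
$$
\Pi=\{\operatorname{Re}w>-\kappa/4,\ |\operatorname{Im}w|<\tfrac12\}.
$$
On $\Pi$ we get $\operatorname{Re}\zeta\ge-\kappa/2$, hence $|\zeta/(\zeta+\kappa)|\le1$. So $R$ continues from $\mathbb C_+$ to $\Pi$ with $|R|\le C(1+|w|)^{-\alpha}$, and $K$ is bounded and holomorphic on $\Pi$. Cauchy's estimates give
$$
|p^{(j)}|\le C_j\kappa^{-j}\le C_j\ell^{-j}\qquad\text{on }[-\tfrac14,\tfrac14].
$$

**Step 2: the signal.** Let
$$
U_0(w)=\ell^{1-\alpha}(1+w/\ell)^{-\alpha-2}(1+w/\kappa)^{-L},\qquad K_0=I_{\alpha+1}U_0,\qquad\nu(x)=\pi^{-1}\operatorname{Re}K_0(ix).
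$$
Let $\operatorname{Re}w\ge0$. Since $L/\kappa=1/\ell$, we have $|U_0^{(j)}(w)|\le C_j\ell^{-j}|U_0(w)|$. For $t\ge0$, we also have $|1+(w+t)/\kappa|\ge|1+w/\kappa|$ and $|1+(w+t)/\ell|\ge c(1+|w|/\ell+t/\ell)$. Integrating in $t$,
$$
|K_0^{(j)}(w)|\le C_j\,\ell^{1-j}(1+|w|/\ell)^{-2}\,|1+w/\kappa|^{-L}.
$$
The same bound, with $w=ix$, holds for $\nu^{(j)}(x)$. By Step 0, $S_{\alpha+1}\nu=U_0$.

On the positive axis $U_0$ is positive, and $U_0(t)\ge c\ell^{1-\alpha}$ for $t\le\ell$. Hence $\nu(0)\ge c\ell$. As $|\nu'|\le C$, we get $\nu(x)\ge c\ell$ for $|x|\le c\ell$, after decreasing $c$.

Fix $\psi\in C_c^\infty(-\frac14,\frac14)$ with $0\le\psi\le1$ and $\psi=1$ on $[-\frac18,\frac18]$. Put $g=c_0\psi\nu/p$, where $c_0>0$ is a constant. By Leibniz's rule,
$$
|g^{(j)}(x)|\le C_jc_0\,\ell^{1-j}(1+|x|/\ell)^{-2}. \tag{14}
$$
Choose $c_0$ so that $\int|g''|\le1$ for every $L$. Then $g\in\mathcal F$ and $\|g\|_P^2\ge c\ell^3\ge cL^{-6}$.

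**Step 3: the mixed signal.** On $\mathbb C_+$, both $w/\kappa$ and $\kappa\sigma(w)$ have positive real part. If $|w|\ge\kappa$, then $|1+w/\kappa|\ge\sqrt2$. If $|w|\le\kappa$, then $|\kappa\sigma(w)|\ge\frac12$, so $|1+\kappa\sigma(w)|\ge\sqrt5/2$. In both cases,
$$
|U_0(w)\chi(w)|\le e^{-cL}\,\ell^{1-\alpha}\,|1+w/\ell|^{-\alpha-2}.
$$
By (9), $S_1(\nu\star P)=I_{2\alpha+1}(U_0\chi D_0)/\chi(\infty)$. Since $|D_0(w+t)|\le t^{-\alpha}$, we obtain for all $w\in\mathbb C_+$
$$
|S_1(\nu\star P)(w)|\le Ce^{-cL}\ell^{1-\alpha}\int_0^\infty t^{\alpha-1}(1+t/\ell)^{-\alpha-2}dt\le Ce^{-cL}.
$$
The function $\pi^{-1}\operatorname{Re}S_1(\nu\star P)$ is the Poisson integral of $\nu\star P$. This measure therefore has a density bounded by $Ce^{-cL}$.

As $\kappa\le\frac18$, Step 2 gives $\|(1-\psi)\nu\|\le C2^{-L/2}$. By (8), $(Tg)Q=c_0(\psi\nu)\star P$, and this measure is supported in $[-1,1]$. Hence
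$$
\|Tg\|_{L^1(Q)}\le c_0\,|\nu\star P|([-1,1])+c_0\|(1-\psi)\nu\|\le Ce^{-cL}.
$$
Finally, $|Tg|\le2$ gives $\|Tg\|_Q^2\le Ce^{-cL}$. ∎

### A.6 Proof of Corollary 6

Cross-entropy is affine in the label. The excess Mixup cross-entropy is therefore $\mathbb E\,\mathrm{kl}(T\eta(Z),f(Z))$, where $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws. By Pinsker's inequality it is at least $2\|f-T\eta\|_Q^2$, which gives the upper bounds.

For the lower bounds, take the pairs $(P,g)$ of Section A.3. Let $\eta_\pm=\frac12\pm\frac g4\in\mathcal F$, which take values in $[0,1]$, and let $f=\frac12$. Since $\mathrm{kl}(t,\frac12)\le4(t-\frac12)^2$, the excess Mixup cross-entropy of $f$ is at most $\|Tg\|_Q^2/4$ under either target. Every correction has squared error at least $\|g\|_P^2/16$ under one of them. ∎

### A.7 Proof of Proposition 7

Use $P=(1-\beta)P_\pm+\beta P_h$ and $\eta=h\varphi(\cdot/h)$ from Section A.3, with $h=\frac12$. Then $\bar x=\bar y=0$ and $\|\eta\|_P=c\sqrt\beta$.

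For every $\alpha$, we have $Q\ge c\,dz$ on $[-\frac12,\frac12]$, and $f^\star Q$ has a density bounded by $C\beta$. So $|f^\star|\le C\beta$ almost everywhere on this interval. The same holds for $\operatorname{pred}^\theta_{f^\star}(x)=\theta^{-1}f^\star(\theta x)$, uniformly in $\theta\in[\frac12,1]$. The interval has probability $\beta$ and contains the support of $\eta$. Therefore
$$
\|\operatorname{pred}^\theta_{f^\star}-\eta\|_P\ge\|\eta\|_P-C\beta^{3/2}.
$$
It remains to take $\beta$ small. ∎

### A.8 Proof of Proposition 8

With the supremum taken over all half-spaces $S$, let
$$
\xi=\sup_S\Big\{\Big|\frac1n\sum_{j=1}^n\mathbf 1_S(X_j)-P(S)\Big|+\Big|\frac1n\sum_{j=1}^nf(Z_j)\mathbf 1_S(Z_j)-\int_Sf\,dQ\Big|\Big\}.
$$
Half-spaces have VC dimension $d+1$, so their Rademacher complexity is at most $C\sqrt{d/n}$ (Vershynin, 2018, Section 8.3). Symmetrization and the contraction principle, applied to the weights $|f(Z_j)|\le1$, give $\mathbb E\xi\le C\sqrt{d/n}$.

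Let $w\in(0,H]$ or $|w|\ge H$. For $s\in\{\alpha,2\alpha+1\}$, the function $v\mapsto k_s(v/w)$ has supremum and total variation at most $C$ on $[-2,2]$. Integration by parts gives $|\widehat D-D|+|\widehat N-N_f|\le C\xi$. Moreover, $|N_f-N_{f^\star}|\le C\sqrt\Delta$ and $|U_\eta|\le C$. By (2),
$$
\Big|\frac{\widehat N}{\widehat D}-U_\eta\Big|\le\frac{|\widehat N-N_{f^\star}|+|U_\eta|\,|\widehat D-D|}{|\widehat D|}\le\frac{C(\sqrt\Delta+\xi)}{|\widehat D|}.
$$
The bound (12), and the bound $|D|\ge\frac12$ on $|w|\ge H$, hold for every probability measure on $\mathbb B$. They therefore hold for $\widehat D$. Lemma 2 now gives
$$
\sup_{\omega,b}\big|\mathcal J(\widehat N/\widehat D)-\mathbb E[YV_+]\big|\le C(\sqrt\Delta+\xi).
$$
By dominated convergence, $\mathcal J(\widehat N/\widehat D)$ is continuous in $(\omega,b)$, so the minimum in (6) is attained.

The Rademacher complexity of $\mathcal F$ is at most $C/\sqrt n$ (Bach, 2017). By symmetrization and contraction, $\mathbb E\sup_{g\in\mathcal F}|\frac1n\sum_jg(X_j)^2-\|g\|_P^2|\le C/\sqrt n$. The objective in (6) thus approximates $\mathcal E(g_\mu)-\mathbb EY^2$ uniformly in $\mu$, with expected error at most $C(\sqrt\Delta+\sqrt{d/n})$. Its minimizer is suboptimal by at most twice that error. ∎
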